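# A Short Proof of the Complexity Classification for Clustering With Instance and Cluster Level Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson and Ravi determined which combinations of must-link (ML), cannot-link (CL), δ and ε constraints make it **NP**-complete to decide whether a clustering exists. The deepest result in their classification is that ML and ε constraints together are intractable for points in the Euclidean plane. Their proof relies on the hardness of a planar exact cover problem and on an orthogonal graph drawing algorithm. We give a proof that needs neither. It reduces from Independent Set by writing down five consecutive points for each edge, and it shows that the problem is hard even when the data set is {1, …, n} and ε = 1. We also replace the separate algorithms for the ε constraint and for its two combinations with the δ constraint by a single merging argument. The remaining cases are included, so that the whole classification is proved with its original running times.

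**Keywords:** Constrained clustering, Feasibility, NP-completeness.

## 1 Introduction and Summary of Contributions

### 1.1 Motivation

A user of a clustering algorithm often knows something about the answer in advance. Must-link and cannot-link constraints [Wagstaff and Cardie 2000] record that two points belong together or apart. The δ and ε constraints [Davidson and Ravi 2005] ask that clusters be well separated and that no point be far from all the other points of its cluster. Such requirements may conflict with each other or with the desired number of clusters. The *feasibility problem* asks whether they can all be met.

The main result of [Davidson and Ravi 2007] is the classification of this problem shown in Tables 1 and 2. Its most demanding part is Theorem 6.3 of that paper: feasibility under ML and ε constraints is **NP**-complete in the Euclidean plane, although each type alone is tractable.

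The proof given there starts from Planar Exact Cover by 3-Sets with bounded occurrences, whose hardness is due to [Dyer and Frieze 1986]. It draws the incidence graph on a grid using the algorithm of [Tamassia and Tollis 1989], and fills the drawn edges with points. It then adapts a counting argument developed for the nongeometric case. We know of no other proof of the planar result, and of no earlier proof for the line.

The drawing can be dispensed with, because an ML constraint acts at any distance. We can put a fresh copy of a vertex wherever one is needed and must-link all the copies. No paths have to be laid out, so planarity plays no role.

### 1.2 Summary of Contributions

1. We prove that feasibility under ML and ε constraints is **NP**-complete for equally spaced points on a line (Theorem 5.2). This implies Theorems 6.2 and 6.3 of [Davidson and Ravi 2007]. The only outside fact used is the hardness of Independent Set.

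2. The same argument settles ML constraints in conjunctive normal form (Theorem 6.1). Thus one reduction replaces three.

3. We treat the ε constraint alone, the combination with δ ≤ ε, and the combination with δ > ε in one lemma (Lemma 4.1). Looking at nearest neighbors removes the need to compare δ with ε.

| Constraint | Conjunction | CNF | DNF | Choice-sets |
|---|---|---|---|---|
| ML | **P** (3.1) | **NP**-complete (6.1) | **P** (6.1) | **P** (6.2) |
| CL | **NP**-complete (3.2) | **NP**-complete (6.1) | **NP**-complete (6.1) | **P** (6.2) |

Table 1: Instance level constraints. Numbers refer to theorems of this paper.

| Constraints | Complexity |
|---|---|
| δ alone, ε alone, or δ and ε | **P** (4.1) |
| ε-path | **P** (4.2) |
| ML and δ | **P** (5.1) |
| CL with ML, δ or ε | **NP**-complete (5.1) |
| ML and ε, with or without δ | **NP**-complete (5.2) |

Table 2: Cluster level constraints and combinations.

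Several ideas used here come from [Davidson and Ravi 2007]. That paper reads the δ constraint as a conjunction of ML constraints and the ε constraint as a family of disjunctions. Its reductions, one of which is from Vertex Cover, force a cover into one distinguished cluster and limit the cover's size through the number of clusters. In its planar construction, must-linked points already supply each other's ε-neighbors. Our contribution to the hardness proof is the one-dimensional layout.

The least and greatest feasible numbers of clusters, and merging between them, were studied for hierarchical clustering in [Davidson and Ravi, manuscript]. For table entries outside Items 1–3, our arguments are condensed forms of those in [Davidson and Ravi 2007].

Section 2 fixes notation. Sections 3 and 4 deal with instance level and cluster level constraints, Section 5 with their combinations, and Section 6 with logical forms. The central proof, in Section 5.2, can be read directly after Section 2.

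## 2 Preliminary Definitions and Terminology

Let $S$ be a set of $n$ points with a symmetric, nonnegative distance function $d$. In the *geometric* case $d$ is Euclidean distance, and in the *nongeometric* case it is given by a table. Our algorithms do not use the triangle inequality. Running times count a comparison of distances as one step.

The blocks of a partition of $S$ are called *clusters*, and $x\sim y$ means that $x$ and $y$ lie in the same block. An *ε-neighbor* of $x$ is a point $y\ne x$ with $d(x,y)\le\epsilon$. The constraints are as follows.

- $ML(x,y)$ requires $x\sim y$, and $CL(x,y)$ requires $x\not\sim y$.
- The *δ constraint* requires $x\sim y$ whenever $d(x,y)<\delta$.
- The *ε constraint* requires each point that is not alone in its cluster to have an ε-neighbor in that cluster.
- The *ε-path constraint* requires each cluster to induce a connected subgraph of the graph that joins ε-neighbors.

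**Definition 2.1 (Feasibility Problem)** *A partition is **valid** if it obeys all the given constraints. The input to the feasibility problem consists of $S$, the constraints, and integers $1\le K_\ell\le K_u\le n$. The question is whether some valid partition has at least $K_\ell$ and at most $K_u$ clusters.*

Every version considered here is in **NP**, since a proposed partition can be checked in polynomial time. In the tractable cases we show that the numbers of clusters of valid partitions form an interval, and we construct a partition for each number in it. The algorithm then intersects this interval with $[K_\ell,K_u]$.

## 3 Feasibility for Instance Level Constraints

### 3.1 Must-Link Constraints

View the ML constraints as the edges of a graph on $S$, and let $c$ be its number of connected components. A partition is valid exactly when each cluster is a union of components. The possible numbers of clusters are therefore $1,\dots,c$. Components can be found in linear time, which gives the following.

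**Theorem 3.1** *Feasibility under $m$ ML constraints can be decided in $O(n+m)$ time.* ∎

### 3.2 Cannot-Link Constraints

For each fixed $K\ge3$, deciding whether a graph has a proper coloring with at most $K$ colors is **NP**-complete [Garey and Johnson 1979].

**Theorem 3.2** *Feasibility under CL constraints is **NP**-complete, even for $S=\{1,\dots,n\}$, $K_\ell=1$ and any fixed $K_u\ge3$.*

**Proof:** Given a graph on $\{1,\dots,n\}$ with $n\ge K_u$, impose $CL(u,v)$ for each edge $\{u,v\}$. The valid partitions are exactly the partitions into the color classes of a proper coloring. ∎

## 4 Feasibility for Cluster Level Constraints

### 4.1 The δ and ε Constraints

The δ constraint is a list of $O(n^2)$ ML constraints, so Theorem 3.1 handles it alone. Call the connected components defined by this list *atoms*, and let $a$ be their number.

Now impose the ε constraint as well. We allow $\delta=0$, which covers the ε constraint alone. Let $Z$ be the set of points with no ε-neighbor. Put $b=|Z|+1$ if $Z\ne S$, and $b=n$ otherwise.

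**Lemma 4.1** *If a point of $Z$ lies in an atom of size at least two, then no partition is valid. Otherwise, a valid partition with $k$ clusters exists if and only if $b\le k\le a$.*

**Proof:** In a valid partition, each cluster is a union of atoms and each point of $Z$ is alone. This proves the first statement and the necessity of $b\le k\le a$.

Assume now that each point of $Z$ is an atom by itself. We claim that the partition into atoms is valid. Let $x$ lie in an atom of size at least two, and let $y$ be a nearest point to $x$ in $S-\{x\}$. Some other point is at distance less than δ from $x$, so $d(x,y)<\delta$ and $y$ lies in the atom of $x$. Since $x\notin Z$, we also have $d(x,y)\le\epsilon$. This proves the claim.

It remains to show that a valid partition with more than $b$ clusters stays valid after a suitable merge of two clusters. Any merge preserves the δ constraint. At least two clusters are contained in $S-Z$. If one of these is a singleton $\{x\}$, merge it with the cluster of an ε-neighbor $y$ of $x$; then $x$ and $y$ serve as each other's ε-neighbors. If none is a singleton, merge any two of them. In both cases, every point that was not alone before keeps the ε-neighbor it had. ∎

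The atoms and $Z$ can be found in $O(n^2)$ time. There are fewer than $n$ merges, and each takes $O(n)$ time. We have proved the following.

**Theorem 4.1** *Feasibility under the δ constraint, the ε constraint, or both can be decided in $O(n^2)$ time.* ∎

### 4.2 The ε-Path Constraint

Suppose the graph joining ε-neighbors has $c$ components. A valid partition has at least $c$ clusters, since no cluster meets two components. Conversely, let $c\le k\le n$. A spanning forest has $n-c$ edges, and keeping any $n-k$ of them divides $S$ into exactly $k$ connected sets.

**Theorem 4.2** *Feasibility under the ε-path constraint can be decided in $O(n^2)$ time.* ∎

## 5 Combining Instance and Cluster Level Constraints

### 5.1 Must-Link With δ, and Combinations With Cannot-Link

ML constraints together with a δ constraint again form a list of $O(n^2)$ ML constraints. For combinations with CL, take the instances of Theorem 3.2 with $d(i,j)=|i-j|$. An empty list of ML constraints, the value $\delta=1$ and the value $\epsilon=n$ exclude no partition, so any of them may be added.

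**Theorem 5.1** *Feasibility under ML and δ constraints can be decided in $O(n^2)$ time. Feasibility under CL constraints combined with any of the types ML, δ and ε is **NP**-complete.* ∎

### 5.2 Must-Link With ε

We reduce from the following **NP**-complete problem [Garey and Johnson 1979].

**Independent Set**

*Instance:* A simple graph $G(V,E)$ and an integer $k$ with $1\le k\le|V|$.

*Question:* Does $G$ have $k$ pairwise nonadjacent vertices?

**Theorem 5.2** *Feasibility under ML and ε constraints is **NP**-complete, even when $S=\{1,\dots,n\}$, $d(i,j)=|i-j|$, $\epsilon=1$ and $K_\ell=K_u$.*

**Proof:** Given $G$ and $k$, let $L=V\cup\{\ast\}$, where $\ast$ is a new symbol. Form a word over $L$ by concatenating, in any order, the strings

$$x\,x\quad\text{for each }x\in L,\qquad\qquad u\,u\ast v\,v\quad\text{for each edge }\{u,v\}\in E.$$

The points are the positions $1,\dots,n$ of this word, where $n=2|V|+2+5|E|$. Each point is labeled by its letter. Must-link each point to the next point with the same label, if there is one. Set $\epsilon=1$ and $K_\ell=K_u=k+1$. This takes polynomial time.

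A partition of $S$ that obeys the ML constraints is the same thing as a partition of $L$, with the same number of blocks. None of its clusters is a single point, because every label occurs at least twice. So the ε constraint says that every point $i$ shares a cluster with $i-1$ or $i+1$.

This holds automatically for a point next to another point with the same label. The only remaining points are the centers of the strings $u\,u\ast v\,v$, whose two neighbors are labeled $u$ and $v$. Hence the instance is feasible if and only if $L$ has a partition into $k+1$ blocks such that

$$\ast\sim u\quad\text{or}\quad\ast\sim v\qquad\text{for every edge }\{u,v\}\in E.\tag{1}$$

*Part 1:* Suppose $I$ is an independent set of size $k$. Make each vertex of $I$ a block, and let $L-I$ be one further block. Every edge has an endpoint outside $I$, so (1) holds.

*Part 2:* Suppose a partition into $k+1$ blocks satisfies (1). Choose one vertex from each of the $k$ blocks that do not contain $\ast$. By (1), no two chosen vertices are adjacent. ∎

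For example, the path with edges $\{p,q\}$ and $\{q,r\}$ gives the word

$$\ast\ast\quad pp\quad qq\quad rr\quad pp{\ast}qq\quad qq{\ast}rr$$

on 18 consecutive points; the spaces are only for readability. The independent set $\{p,r\}$ corresponds to the blocks $\{p\}$, $\{r\}$ and $\{\ast,q\}$.

The other forms of the result follow at once.

- Placing point $i$ at $(i,0)$ gives **NP**-completeness in the Euclidean plane.
- The metric $\min\{2,|i-j|\}$ has the same ε-neighbors. So the nongeometric problem is **NP**-complete even when distinct points are always at distance 1 or 2.
- The value $\delta=1$ excludes no partition. So the combination of ML, δ and ε constraints is **NP**-complete.

## 6 Logical Forms of Instance Level Constraints

### 6.1 Conjunctive and Disjunctive Normal Forms

A constraint in conjunctive normal form (CNF) is a conjunction of *clauses*, each a disjunction of pairwise constraints. A constraint in disjunctive normal form (DNF) is a disjunction of *terms*, each a conjunction of pairwise constraints.

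**Theorem 6.1**

*(a) Feasibility for ML constraints in CNF is **NP**-complete, even with two constraints per clause.*

*(b) Feasibility for ML constraints in DNF, with $p$ terms of at most $m$ constraints each, can be decided in $O(p(n+m))$ time.*

*(c) Feasibility for CL constraints is **NP**-complete in both forms.*

**Proof:** For (a), condition (1) is a CNF of the required kind on the point set $L$. Take $K_\ell=K_u=k+1$ and apply Parts 1 and 2 of the preceding proof. For (b), apply Theorem 3.1 to each term and accept if any term is feasible. For (c), the conjunction in Theorem 3.2 is in both normal forms. ∎

### 6.2 Choice-Sets

Here each point $x$ has a *choice-set* $S_x\subseteq S-\{x\}$, and $y\in S_x$ if and only if $x\in S_y$. These sets are thus the neighborhoods of a graph $F$ on $S$. In the ML version, each nonisolated vertex of $F$ must share its cluster with at least one neighbor. In the CL version, it must be separated from at least one neighbor.

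**The ML version.** Let $t$ be the number of isolated vertices of $F$, and let $r$ be the size of a maximum matching. Each cluster of a valid partition contains an isolated vertex or an edge. Edges taken from different clusters form a matching, so there are at most $t+r$ clusters.

To attain this number, start one cluster from each isolated vertex and one from each edge of a maximum matching. Every remaining vertex has a neighbor, which is matched because the matching is maximum. Add the vertex to that neighbor's cluster. The result is valid, and merging preserves validity, so the possible numbers of clusters are $1,\dots,t+r$. A maximum matching in a graph with $n$ vertices and $m$ edges can be found in $O(m\sqrt n)$ time [Micali and Vazirani 1980].

**The CL version.** If $F$ has no edges, every partition is valid. Otherwise at least two clusters are needed. A proper 2-coloring of a spanning forest of $F$ gives a valid partition with two clusters, since each nonisolated vertex has a neighbor in the forest. Splitting a cluster preserves validity, so the possible numbers of clusters are $2,\dots,n$.

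**Theorem 6.2** *Feasibility for choice-set ML constraints and feasibility for choice-set CL constraints can each be decided in polynomial time.* ∎

## 7 Summary and Conclusions

We have proved every entry of the classification of Davidson and Ravi. Beyond elementary graph search, we used only the hardness of Independent Set and Graph Coloring and an algorithm for maximum matching.

The hardness of ML and ε constraints comes from the string $u\,u\ast v\,v$, which expresses the clause "$\ast\sim u$ or $\ast\sim v$" on five consecutive points. ML constraints carry the labels from one string to the next. This makes planar covering problems and graph drawing unnecessary, and it lowers the dimension of the hard instances from two to one.
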